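\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\eps}{\varepsilon}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Dmax}{D_{\max}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\title{Secrecy Stays Cheap Under Delayed Disclosure\\ if the Ciphertext Is Quantum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schieler and Cuff proved that any unboundedly growing number of secret keys forces maximal distortion on an eavesdropper who tries to reconstruct a memoryless source. With a classical ciphertext, this guarantee collapses once past source symbols become public. We show that it survives if the ciphertext is a quantum state of unrestricted size, even when the eavesdropper has unlimited quantum memory. For every finite-alphabet memoryless source and per-letter distortion measure, maximal distortion is achievable whenever the number of keys and the delay before disclosure both tend to infinity, however slowly. With a fixed delay $\Delta$, a key of constant size comes within $O(\Delta^{-1/2})$ of maximal distortion. For fair bits under Hamming distortion, no key of sublinear length improves this order. For immediate disclosure of a source that is uniform on $q=2^w$ symbols, we find the whole tradeoff as $q\to\infty$. With unboundedly many keys and a key rate of $R_0\geq0$ nats, the best cipher lets the eavesdropper guess a fraction $(\psi+o(1))/\ln q$ of the symbols, where $\psi\in(0,1]$ solves $\psi-1-\ln\psi=R_0$.
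\end{abstract}

\section{Introduction}

Perfect secrecy in Shannon's cipher system requires a key as long as the message \cite{Shannon}. Yamamoto \cite{Yamamoto} proposed to judge a cipher instead by the distortion of the best reconstruction available to an eavesdropper, Eve. Schieler and Cuff \cite{SC12} showed that this kind of secrecy costs almost nothing. If the number of keys grows without bound, Eve does no better than she would without the ciphertext.

This guarantee is fragile. Suppose that each source symbol becomes public $\Delta$ steps after it is produced. If there are $k$ keys, Eve can decrypt under all of them and follow the plurality of the candidates not yet refuted. Within each residue class of time modulo $\Delta$, every mistake removes at least half of the surviving candidates \cite{Littlestone}. So she makes at most $\Delta\log_2k$ mistakes whenever the legitimate receiver decodes correctly. This weakness motivates the theory of causal disclosure \cite{Cuff,SC14}, in which any positive distortion requires a positive rate of key.

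We show that cheap secrecy withstands disclosure when the ciphertext is quantum. The source and the key remain classical, communication is one-way, and Eve receives the entire ciphertext. Her conditional entropy about the whole source sequence is at most $\ln k$, as it is classically. Nevertheless, any unbounded number of keys forces maximal distortion under any unbounded delay. The reason is that Eve must commit to her reconstruction as she goes. Each commitment is a measurement, and the cipher turns the resulting disturbance into new key. We also find the worst-case order of her advantage at a fixed delay, and the sharp tradeoff under immediate disclosure for large alphabets.

The closest earlier phenomenon is information locking \cite{DHLST}, which is possible with a key of constant size \cite{FHS}. Locking restricts an adversary who must measure before learning anything further, or whose quantum memory is limited. The version in \cite{LWL} tolerates leaked plaintext by lengthening the key in proportion to the leak. Here Eve's memory is unlimited and nearly all of the plaintext leaks.

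Several ingredients come from elsewhere. That a classical answer can certify a loss of information is the idea behind certified deletion \cite{BI}. Key recycling \cite{DPS} also recovers key from a quantum cipher, but it needs the receiver to report on eavesdropping, whereas our legitimate parties never observe Eve. We use the entanglement-based analysis of \cite{LC}, virtual tests in the style of \cite{BF}, and random subspace embeddings as in \cite{FHS}. Eve's strategy in the converse adds noise to a measurement in order to make it gentle, as in \cite{AR}.

\section{Problem Statement}

Alice observes $X^n$, i.i.d.\ according to $P_X$ on a finite alphabet $\Xcal$. She shares with Bob a key $K$ that is independent of $X^n$ and uniform on $k(n)$ values. Entropies and rates are in nats.

\begin{defn}
A code consists of a state $\rho_{x^n,K}$ on a finite-dimensional system $E$ for each source sequence and key, and a measurement on $E$ with outcome $\hat X^n$ for each key.
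\end{defn}

We do not limit the size of $E$ or the computation of any party. As usual in quantum encryption, reliability is evaluated when Bob receives $E$, and secrecy when Eve receives it.

A \emph{strategy with delay} $\Delta\geq1$ starts with $E$ and an arbitrary quantum workspace. At step $i$, Eve is told $X_{i-\Delta}$ if $i>\Delta$. She then applies any quantum instrument and announces its outcome $Z_i$, which lies in a finite alphabet $\Zcal$. The case $\Delta=1$ is the causal disclosure of \cite{SC14}.

Let $d:\Xcal\times\Zcal\to[0,\bar d]$ satisfy $\min_zd(x,z)=0$ for every $x$. Write $d^n$ for its average over $n$ coordinates, and put
\[
 \Dmax=\min_z\Ebb[d(X,z)]=\Ebb[d(X,z^*)].
\]

\begin{defn}
Given sequences $k(n)$ and $\Delta(n)$, a distortion $D$ is achievable if some sequence of codes has $\Pbb[\hat X^n\neq X^n]\to0$ and
\[
 \liminf_{n\to\infty}\ \inf\ \Ebb[d^n(X^n,Z^n)]\geq D,
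\]
where the infimum is over strategies with delay $\Delta(n)$.
\end{defn}

No $D>\Dmax$ is achievable, since Eve can always announce $z^*$.

\section{Main Results}

\begin{thm}\label{main}
If $k(n)\to\infty$ and $\Delta(n)\to\infty$, then $\Dmax$ is achievable. If $\Dmax>0$, $\ln k(n)=o(n)$ and $\Delta(n)=o(n)$, both conditions are also necessary.
\end{thm}

The next theorem treats a constant delay and a constant key.

\begin{thm}\label{fixed}
There is an absolute constant $C$ with the following property. For every $P_X$, $d$ and $\Delta$ there is a $k^*$ such that
\[
 \Dmax-C\bar d/\sqrt\Delta
\]
is achievable with $k(n)=k^*$, $\Delta(n)=\Delta$ and no decoding error. For fair bits and Hamming distortion, no $D>\frac12-\frac1{8\sqrt\Delta}$ is achievable with $\Delta(n)=\Delta$ and $\ln k(n)=o(n)$.
\end{thm}

\begin{proof}[Proof of sufficiency in Theorem~\ref{main}]
Fix $\Delta$ and take $k^*$ from Theorem~\ref{fixed}. Eventually $\Delta(n)\geq\Delta$, and $K\bmod k^*$ is within $k^*/k(n)\to0$ of uniform in total variation. Hence the best distortion guaranteed by error-free codes has limit inferior at least $\Dmax-C\bar d/\sqrt\Delta$. This holds for every $\Delta$.
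\end{proof}

The third theorem concerns immediate disclosure. With a classical ciphertext and key rate $R_0$, Eve guesses a fraction at least $e^{-R_0}$ of the symbols, however large the alphabet is \cite[Theorem~2]{SC14}.

\begin{thm}\label{sharp}
Let $\Delta(n)=1$, $k(n)\to\infty$ and $\frac1n\ln k(n)\to R_0\in[0,\infty)$. For the uniform source on $q=2^w$ symbols with Hamming distortion, let $p_q$ be the infimum of those $p$ for which $1-p$ is achievable. Then
\[
 \lim_{w\to\infty}p_q\ln q=\psi(R_0),
\]
where $\psi(R_0)$ is the root in $(0,1]$ of $\psi-1-\ln\psi=R_0$.
\end{thm}

In particular, an arbitrarily slowly growing key holds Eve to a fraction $(1+o(1))/\ln q$ of correct guesses.

Before the proofs, we explain informally where this fraction comes from. Identify the alphabet with $\Fbb_2^w$. By spending about $\beta$ nats of key, Alice can blur one symbol along a random subspace $S$ with about $1/\beta$ elements. Eve then cannot guess that symbol with probability $p$ unless, with probability at least $\beta p$, her guess is off by a nonzero element of $S$. Such a near miss reveals about $\ln q$ nats about $S$.

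The subspace is stored in superposition, so revealing information about it is a measurement. The measurement hides from Eve about the same amount of information in a complementary basis. Bob makes no mistakes and can still read that information, so it can serve as key. Thus $\beta$ nats are spent and $\beta p\ln q$ nats are gained. If $p\ln q>1$, the key grows geometrically until it pays for a one-time pad.

Two things make this difficult to carry out. Eve can stop guessing for a while so that the growth dies out, and Alice never learns when she does. Also, a key of constant size leaves no room for a long secret hashing seed, so the new key must be extracted by operations that Eve knows in advance. Lemma~\ref{stack} deals with both.

\section{Proofs of Theorems~\ref{main}--\ref{sharp}}

\subsection{Lemmas}

The first lemma gives Eve's strategy. We write $H$ for von Neumann entropy and $D(\cdot\|\cdot)$ for relative entropy.

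\begin{lemma}\label{eve}
Let $X^N$ be a finite-valued sequence with quantum side information $E$. Let $W$ be a channel with positive entries such that $D(W_{x'}\|W_x)\leq1$ for all $x,x'$. There is a strategy with delay $1$ in which each $(X_i,Z_i)$ is distributed as if a guess $X_i'$ of $X_i$ had been passed through $W$, and
\begin{multline}\label{eveineq}
 \sum_{i=1}^N\Big[D(P_{Z_i|X_i}\|W|P_{X_i})+\psi_i-1-\ln\psi_i\Big]\\
 \leq H(X^N|E),
\end{multline}
where $\psi_i=\Pbb[X_i'=X_i]$.
\end{lemma}

\begin{proof}
Consider one step. Let $E$ denote everything Eve holds, $X$ the current symbol, and $Y$ the later symbols. Let $\rho_{xy}$ be her subnormalized conditional states, $\rho_x=\sum_y\rho_{xy}$ and $\rho=\sum_x\rho_x$. On the support of $\rho$, put
\[
 \Lambda_x=\rho^{-1/2}\rho_x\rho^{-1/2},\qquad F_z=\sum_xW(z|x)\Lambda_x.
\]
Here $\Lambda$ is the pretty good measurement \cite{HW}. Eve uses the Kraus operators $\sqrt{F_z}$, which leave her with a system $E'$. Give $(X,X',Z)$ the law $\tr(\rho_x\Lambda_{x'})W(z|x')$, and let $\psi=\Pbb[X'=X]$.

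For $A\geq0$, write $S(A)=-\tr A\ln A$ and
\begin{align*}
 \Gamma(A)&=S(A)-\sum_zS\big(\sqrt{F_z}A\sqrt{F_z}\big)\\
 &=\sum_zD\big(\sqrt AF_z\sqrt A\,\big\|\,A\big).
\end{align*}
The two forms agree because $\sqrt FA\sqrt F$ and $\sqrt AF\sqrt A$ have the same spectrum. The first form gives
\[
 H(Y|XZE')-H(Y|XE)=\sum_x\Gamma(\rho_x)-\sum_{x,y}\Gamma(\rho_{xy}).
\]
Data processing under the trace, applied to the second form, gives $-\sum_{x,y}\Gamma(\rho_{xy})\leq H(Z|XY)\leq H(Z|X)$.

Expanding each $F_z$ in its eigenbasis and using joint convexity gives $\Gamma(A)\leq\sum_z\tr(AF_z\ln F_z)$. Operator convexity of $t\ln t$ gives
\[
 F_z\ln F_z\leq\sum_{x'}W(z|x')\ln W(z|x')\,\Lambda_{x'}.
\]
Therefore $\sum_x\Gamma(\rho_x)\leq\Ebb\ln W(Z|X')$, and
\begin{align*}
 &H(Y|XZE')-H(Y|XE)\\
 &\qquad\leq H(Z|X)+\Ebb\ln W(Z|X')\\
 &\qquad=\Ebb D(W_{X'}\|W_X)-D(P_{Z|X}\|W|P_X)\\
 &\qquad\leq1-\psi-D(P_{Z|X}\|W|P_X).
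\end{align*}

Finally, $\ln\psi$ is the sandwiched R\'enyi divergence of order $2$ between $\rho_{XE}$ and $I\otimes\rho$. That divergence is at least the relative entropy \cite{MDSFT}, so $H(X|E)\geq-\ln\psi$. Hence $H(XY|E)-H(Y|XZE')$ is at least the summand in \eqref{eveineq}. These differences telescope, since Eve holds $XZE'$ at the next step.
\end{proof}

The remaining lemmas are used for achievability. Let $G=\Fbb_2^w$. The space $\Cbb^G$ has the standard basis $|x\rangle$ and the Hadamard basis $2^{-w/2}\sum_x(-1)^{\langle\xi,x\rangle}|x\rangle$, $\xi\in G$. For an integer $a\geq1$, put
\[
 s=2^a,\qquad\beta=1/(s-1).
\]
Given $v=(v_1,\dots,v_a)\in G^a$, the \emph{syndrome} of $\xi$ is $(\langle\xi,v_j\rangle)_{j\leq a}$. For $t\in\Fbb_2^a$, write $tv=\sum_jt_jv_j$. Given a list $B\subseteq G$, call $x$ a \emph{hit} if $x\in B$, and a \emph{near miss} if $x+tv\in B$ for some $t\neq0$. A point may be both.

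\begin{lemma}\label{near}
Suppose that a state on $\Cbb^G$ gives zero weight to the Hadamard vectors with some syndrome $\sigma$. If it is measured in the standard basis, then for every $B$,
\[
 \Pbb[\text{near miss}]\geq\beta\,\Pbb[\text{hit}].
\]
\end{lemma}

\begin{proof}
We may assume that the state is pure, with amplitudes $\phi(x)$. The hypothesis says that
\[
 \sum_t(-1)^{\langle\sigma,t\rangle}\phi(x+tv)=0\quad\text{for all }x.
\]
If $v$ is linearly dependent, every hit is a near miss. Otherwise, consider the cosets of the span of $v$. In a coset with two or more hits, every point is a near miss. In a coset with exactly one hit $x$, the other $s-1$ points are near misses. Their total weight is at least $|\phi(x)|^2/(s-1)$, by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{cover}
Let $M$ be large enough in terms of $s$, and let $b=\lfloor\beta M/\ln2\rfloor$. There are $2^b$ codewords in $(\Fbb_2^a)^M$ such that every word differs from some codeword in all $M$ coordinates.
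\end{lemma}

\begin{proof}
Independent uniform codewords fail with probability at most $s^M\exp(-2^b(1+\beta)^{-M})$. This tends to zero because $e^\beta>1+\beta$.
\end{proof}

\begin{lemma}\label{embed}
Consider $F$ subspaces of $\Cbb^{2^r}\otimes\Cbb^\nu$, each of dimension at most $2^{-9}\nu$, where $\nu>80\ln(2^{r+1}F)$. There is a unitary $U$ such that
\[
 \tfrac12\leq2^r\|(\langle\kappa|\otimes I)U\phi\|^2\leq2
\]
for all $\kappa\in\{0,1\}^r$ and all unit vectors $\phi$ in these subspaces.
\end{lemma}

\begin{proof}
Take $U$ Haar distributed. For fixed $\phi$ and $\kappa$, the middle expression lies in $[\frac34,\frac54]$ except with probability $2e^{-\nu/40}$ \cite[Lemma~2.2]{DG}. The unit sphere of each subspace has a $\frac14$-net of size at most $81^{\nu/512}\leq e^{\nu/80}$. By the union bound, some $U$ succeeds on all the nets for all $\kappa$. The norm of a Hermitian form is at most twice its maximum modulus on a $\frac14$-net, so the deviation from $1$ is at most $\frac12$ everywhere.
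\end{proof}

\subsection{Converses}

By Fano's inequality, every reliable sequence of codes has
\[
 H(X^n|E)\leq\ln k(n)+o(n).
\]
The same bound holds for any subsequence of $X^n$. Suppose that $\ln k(n)=o(n)$ and that Lemma~\ref{eve} is applied to $\Omega(n)$ symbols. Since $\psi-1-\ln\psi\geq0$, Pinsker's inequality shows that Eve's average distortion on those symbols tends to that of $W$.

\emph{Theorem~\ref{main}.} Suppose that $\Delta(n)=\Delta$ along a subsequence. Choose a channel with positive entries and distortion below $\Dmax$. Let $W$ use this channel with a small probability and output $z^*$ otherwise. Then $W$ has distortion below $\Dmax$, and by convexity it satisfies the hypothesis of Lemma~\ref{eve}. Eve applies the lemma to $X_\Delta,X_{2\Delta},\dots$ and announces $z^*$ elsewhere. Her distortion stays bounded away from $\Dmax$.

Suppose instead that $k(n)=k$ along a subsequence. Eve decodes with a random key. She reproduces the result with zero distortion until a disclosed symbol contradicts it, and then switches to $z^*$. The result equals $X^n$ with probability at least $(1-o(1))/k$. Otherwise she follows it for at most $\Delta(n)$ steps from its first error. By the law of large numbers, her distortion is at most $(1-1/k)\Dmax+o(1)$.

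\emph{Theorem~\ref{fixed}.} Cut the source into packets of $\Delta$ bits. Eve treats every second packet as a single symbol, so each such symbol is disclosed before the next begins. Let $W$ flip bits independently with probability $(1-t)/2$, where $t=1/(2\sqrt\Delta)$. Then
\[
 D(W_{x'}\|W_x)\leq\Delta t\ln\frac{1+t}{1-t}\leq\frac23 .
\]
Lemma~\ref{eve} gives overall distortion $\frac12-\frac t4+o(1)$.

\emph{Theorem~\ref{sharp}.} Let $q\geq16$, $t=1/\ln q$ and $W(z|x)=t1\{z=x\}+(1-t)/q$. Then
\[
 D(W_{x'}\|W_x)\leq t\ln\Big(1+\frac{tq}{1-t}\Big)\leq1.
\]
The function $\psi-1-\ln\psi$ is convex and decreasing on $(0,1]$. So \eqref{eveineq} shows that the average of the $\psi_i$ is at least $\psi(R_0)-o(1)$. Since $\Pbb[Z_i=X_i]\geq t\psi_i$, we obtain $p_q\ln q\geq\psi(R_0)$.

\subsection{A cipher that renews its key}

For now, let the source be uniform on $G$. At step $i$, knowing $X^{i-1}$, Eve announces a list $B_i\subseteq G$ from some permitted family. We will bound the frequency of hits, $X_i\in B_i$.

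A \emph{stack} has levels $\ell=1,\dots,L$. Level $\ell$ divides $\{1,\dots,n\}$ into $N_\ell$ intervals of length $m_\ell=n/N_\ell$, called \emph{cells}, where $N_\ell$ divides $N_{\ell+1}$. The \emph{parent} of a cell is the cell one level lower that contains it. The cells \emph{under} a cell are those of lower level with exactly the same interval.

There is a data register $\Cbb^G$ for each position. Each level has a register $R_\ell$, its \emph{pool}, which initially consists of sufficiently many qubits. A cell $c$ of level $\ell$ has the following parts.
\begin{itemize}
\item A \emph{label}, which is a register with a fixed basis. The cell may read its own label and the labels of the cells under it.
\item A \emph{pad} of $b_\ell$ bits. Of these, $r_\ell$ are \emph{drawn} from $R_{\ell-1}$ by applying a unitary $U_c$ to that pool and then measuring and removing $r_\ell$ qubits. The others are unused bits of $K$. We take $r_1=0$.
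\item A \emph{mask}, which is a unitary determined by the pad. It acts on the data registers of the cell and on the labels that the cell reads. It is diagonal in the Hadamard basis of the data and the fixed basis of the labels.
\end{itemize}

Each value of $K$ defines the following measurement. For $i=1,\dots,n$:
\begin{enumerate}
\item For each cell that begins at $i$, in increasing order of level, form the pad and apply the mask.
\item Measure the $i$th data register in the standard basis, with outcome $x_i$.
\item For each cell that ends at $i$, add its label to the pool of its level.
\end{enumerate}
At the end, measure all remaining registers in their fixed bases.

This is a measurement in an orthonormal basis $\{e_{K,x^n,g}\}$. Here $g$ lists the outcomes other than $x^n$, and its range does not depend on $K$ or $x^n$. To encrypt $x^n$, Alice picks $g$ uniformly and sends the complex conjugate of $e_{K,x^n,g}$. Bob measures in the conjugate basis and decodes without error.

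Because $X^n$ is uniform, the same joint state arises if Alice performs the measurement on half of a maximally entangled state and Eve holds the other half. We use this description from now on. Operations on the two halves commute, so we may let Eve announce $B_i$ just before step 2. Several stacks, each with its own key, labels and pools, may act on the same data registers.

For the analysis, each cell also has a \emph{test}. This is a condition on the labels that the cell reads and on the pairs $(X_i,B_i)$ in its interval. Nobody actually performs it. Let $\pi$ denote the hit frequency in the cell. We require the following, for some positive numbers $p,\delta_\ell,y_\ell,\mu_\ell$.
\begin{enumerate}[(a)]
\item Suppose that the pad of a level-$\ell$ cell is uniform and independent of the other registers, whose state is arbitrary, and is used only in its mask. Suppose that all operations during the cell, apart from step 2, commute with Hadamard-basis measurement of its unmeasured data and with measurement of the labels it reads. Then its test fails with probability at most $\delta_\ell$.
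\item Let $\ell<L$. Fix the pairs $(X_i,B_i)$ in a level-$\ell$ cell, and fix labels that pass the tests of the cells under it. Then the fraction of values of its own label that pass is at most
\[
 \exp\big(-y_\ell(1+\mu_\ell(\pi-p))\big).
\]
\item If a level-$L$ cell and all cells under it pass, then $\pi\leq p$.
\item For $\ell<L$, $\ y_\ell\geq(N_{\ell+1}/N_\ell)(r_{\ell+1}+9)\ln2$.
\end{enumerate}

\begin{lemma}\label{stack}
Under (a)--(d), the unitaries $U_c$ can be chosen so that, for every strategy, the overall hit frequency is at most
\begin{equation}\label{loss}
 p+\sum_{\ell<L}\frac{1+1/\mu_\ell}{N_\ell}
\end{equation}
except with probability
\begin{equation}\label{fail}
 \Big(\sum_{\ell\leq L}N_\ell\,2^{N_1+\dots+N_\ell}\sqrt{\delta_\ell}\Big)^2 .
\end{equation}
This remains true when other stacks act on the same data.
\end{lemma}

\begin{proof}
We first mark certain cells as \emph{certified}, using only the pattern of earlier hits. Each pool has a balance, initially zero, and all cells of level 1 are certified. When a certified cell of level $\ell<L$ ends, the balance of $R_\ell$ is credited with
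\[
 \max\{0,\,y_\ell(1+\mu_\ell(\pi-p))\}.
\]
When a cell of level $\ell+1$ begins, it is certified if its parent is certified and the balance of $R_\ell$ is at least $(r_{\ell+1}+9)\ln2$. In that case this amount is deducted. Otherwise the balance is \emph{reset} to zero.

Keep all measurement outcomes coherently, so that the joint state is a vector. At the end of each certified cell, before any label moves in step 3, insert the projector onto passing its test. Order these projectors by time and then by level.

\smallskip
\emph{Step 1: with the projectors inserted, \eqref{loss} always holds.}
Let $t_\ell$ be the end of the last uncertified cell of level $\ell$, or $0$ if there is none. Then $0=t_1\leq\dots\leq t_L$. After $t_L$ all cells are certified, so the hit frequency there is at most $p$, by (c).

Suppose that $t_\ell<t_{\ell+1}$, and let $t_{\ell+1}$ lie in the $(j+1)$st level-$\ell$ cell after $t_\ell$. All these cells are certified. So each level-$(\ell+1)$ cell in $(t_\ell,t_{\ell+1}]$ lowers the balance of $R_\ell$ by at most $(r_{\ell+1}+9)\ln2$, and the last one leaves it at zero. By (d), the credits from the first $j$ cells total at most $(j+1)y_\ell$. Their hit frequencies therefore satisfy $\sum(\pi-p)\leq1/\mu_\ell$. The number of hits in $(t_\ell,t_{\ell+1}]$ is thus at most
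\[
 p(t_{\ell+1}-t_\ell)+m_\ell(1+1/\mu_\ell).
\]
Summing over $\ell$ gives \eqref{loss}.

\smallskip
\emph{Step 2: the choice of unitaries.}
Consider the moment just before the draw for a certified cell $c$ of level $\ell\geq2$. Fix the record of earlier symbols, lists and pads of this stack. For $j<\ell$, let $R_j^0$ be the pool $R_j$ just after the draw at its latest reset, or the initial pool if it was never reset. Let $u_j$ be the string of labels that have joined $R_j$ since then.

These labels all belong to certified cells, because an uncertified cell leaves a zero balance and so causes a reset right after it ends. Also, a reset of one pool is accompanied by resets of all higher pools. Hence the tests of the cells in $u_j$ read only $u_1,\dots,u_j$. For passing values of $u_{<j}=(u_1,\dots,u_{j-1})$, put
\[
 V_j(u_{<j})=R_j^0\otimes\operatorname{span}\{|u_j\rangle:u_j\text{ passes}\}.
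\]
The span is a tensor product over the cells in $u_j$.

Let $A_j$ be the product of the operators $(\langle\kappa|\otimes I)U$ for the $n_j$ recorded draws from $R_j$ since the reset. Follow the image of $V_j(u_{<j})$ as labels join and draws are made. By (b), each label multiplies its dimension relative to the pool by at most $e^{-\text{credit}}$. Each draw multiplies this relative dimension by at most $2^{r_{j+1}}$. So the relative dimension never exceeds $e^{-\text{balance}}$, which is at most $2^{-r_{j+1}-9}$ at a certified draw.

The number of these subspaces is bounded by the number of records and label values, whatever the size of the pools. With large enough pools, we can therefore choose the unitaries in order of time so that Lemma~\ref{embed} holds for all of them. Then $A_j$ multiplies squared norms on $V_j(u_{<j})$ by $2^{-n_jr_{j+1}}$, up to a factor $2^{\pm n_j}$. The corresponding statement holds when the draw for $c$ is appended to $A_{\ell-1}$.

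\smallskip
\emph{Step 3: a certified pad is hard to predict.}
Let $V$ be the tensor product of $R_1^0,\dots,R_{\ell-1}^0$ with the span of the passing strings $(u_1,\dots,u_{\ell-1})$. Let $A=A_1\otimes\dots\otimes A_{\ell-1}$. Labels undergo only diagonal operations before they join a pool, and only draws afterwards. Hence, with the earlier projectors inserted, the present vector lies in $AV\otimes\mathcal H$, where $\mathcal H$ describes everything outside these pools.

On $V$, apply $A_{\ell-1}$ first. Different values of $u_{<\ell-1}$ remain orthogonal, so Step 2 applies to each separately. Continue with $A_{\ell-2}$, and so on down to $A_1$. This shows that $A$ multiplies squared norms on $V$ by $2^{-\sum n_jr_{j+1}}$, up to a factor $2^{\pm\sum n_j}$. Repeat the argument with the draw for $c$ included, and divide. Since $n_j\leq N_{j+1}$, we obtain for all $\phi\in AV$ and all $\kappa$
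\[
 \|(\langle\kappa|\otimes I)U_c\phi\|^2\leq4^{N_1+\dots+N_\ell}\,2^{-r_\ell}\|\phi\|^2 .
\]
Let $\tau$ be the subnormalized state on $\mathcal H$ before the draw, and $\tau_\kappa$ the subnormalized state after outcome $\kappa$. It follows that
\begin{equation}\label{dom}
 \tau_\kappa\leq4^{N_1+\dots+N_\ell}\,2^{-r_\ell}\,\tau .
\end{equation}

\smallskip
\emph{Step 4: the projectors change little.}
Insert the projectors one at a time. The projector of $c$ changes the final vector by $\sqrt{\zeta_c}$ in norm. Here $\zeta_c$ is the probability that all earlier tests of certified cells pass, $c$ is certified, and its test fails.

The pools traced out in \eqref{dom} are not drawn from again until $c$ has ended. So $\zeta_c$ is at most $4^{N_1+\dots+N_\ell}$ times its value for a uniform pad independent of $\tau$. At level 1 the pad is already uniform and independent. Eve's operations, the other masks and draws, and the other tests viewed as measurements are all allowed in (a). The same is true of the operations of other stacks. Summing over records gives $\zeta_c\leq4^{N_1+\dots+N_\ell}\delta_\ell$.

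By Step 1, the vector with all projectors inserted has no weight on records that violate \eqref{loss}. The triangle inequality now gives \eqref{fail}.
\end{proof}

\subsection{Cells that force near misses}

A \emph{probe} is a position $i$ together with a tuple $v\in G^a$. In a \emph{probe cell}, the labels specify $M$ probes, with at most $\omega$ at any one position. The pad $\kappa$ has $b=\lfloor\beta M/\ln2\rfloor$ bits.

A Hadamard basis vector of the data has one syndrome for each probe. Let $j\in\{0,1\}^b$ index the first codeword of Lemma~\ref{cover} that differs from this word of syndromes in every coordinate. The mask multiplies the basis vector by $(-1)^{\langle\kappa,j\rangle}$. The test is
\begin{equation}\label{test}
 \sum_{\text{probes}}\big(1\{\text{near miss}\}-\beta\,1\{\text{hit}\}\big)\geq-\eps M .
\end{equation}

To verify (a), we may measure the labels at the start of the cell. Averaging the mask over a uniform pad has the same effect as measuring $j$. Given $j$, each probe has a syndrome to which its data register gives zero weight. The operations allowed in (a) preserve this property until that register is measured, whatever their outcomes.

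By Lemma~\ref{near}, the sum in \eqref{test}, taken position by position, is therefore a submartingale. Each increment is bounded by the number of probes at its position, and the squares of these numbers sum to at most $\omega M$. Azuma's inequality gives (a) with
\begin{equation}\label{delta}
 \delta=\exp\big(-\eps^2M/(2\omega)\big).
\end{equation}

\subsection{Achievability with a constant key}

\begin{prop}\label{lists}
For every $\psi>1$ there is an $\eta_0>0$ with the following property. For all $0<\eta\leq\eta_0$ and all $w$ there is a $k^*$ such that, for large $n$, a stack with $k^*$ keys holds the expected hit frequency to at most $\psi/\ln(1/\eta)$ against lists of size at most $\eta2^w$. Other stacks may act on the same data.
\end{prop}

\begin{proof}
Fix $1<\theta<\psi'<\min\{\psi,2\}$, and put $\lambda=\ln(1/\eta)$. Let $s$ be the power of two in $[\lambda^2,2\lambda^2)$, and set
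\[
 p=\frac{\psi'}\lambda,\quad\gamma=\lambda-4\ln s,\quad\eps=\frac1{\gamma s^3},\quad\omega=3ws .
\]

Each level $\ell<L$ consists of probe cells with $M_\ell$ probes. A label is an $M_\ell$-element subset of $\{\text{positions in the cell}\}\times\{1,\dots,\omega\}$, together with a tuple $v\in G^a$ for each element.

To verify (b), fix the pairs $(X_i,B_i)$ and choose the label uniformly. Given the positions, near misses are independent, and each has probability at most $s\eta$. So each contributes a factor at most $1+s\eta e^\gamma=1+s^{-3}$ to the moment generating function of the sum in \eqref{test} at $\gamma$. For the hits, sampling without replacement has no larger a moment generating function than sampling with replacement \cite[Theorem~4]{Hoeffding}. The passing fraction is thus at most
\[
 \Big[e^{\gamma\eps}(1+s^{-3})\big(1-\pi(1-e^{-\gamma\beta})\big)\Big]^{M_\ell}\leq e^{-M_\ell\chi(\pi)},
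\]
where
\[
 \chi(\pi)=\pi(1-e^{-\gamma\beta})-2s^{-3}.
\]
As $\eta\to0$, we have $\gamma/\lambda\to1$ and $\gamma\beta\to0$, so $\chi(p)/\beta\to\psi'$. Choose $\eta_0$ so that $\gamma>0$, $p>\eta$ and $\chi(p)>\theta\beta$. Then (b) holds with $y_\ell=M_\ell\chi(p)$ and $\mu_\ell=\mu=(1-e^{-\gamma\beta})/\chi(p)$.

For a large integer $N_1$ and a larger constant $T$, put
\[
 N_\ell=N_14^{\lceil\log_2\ell\rceil},\qquad M_\ell=\lceil T\theta^\ell/N_\ell\rceil\qquad(\ell<L).
\]
Let $L-1$ be the first $\ell$ with $T\theta^\ell\geq wn/\beta$, and let $N_L=N_{L-1}$. Then $L=O(\ln n)$ and $N_L=O(\ln^2n)$. The stack ignores fewer than $N_L$ final positions, so that its length is divisible by $N_L$. For large $T$, every $M_\ell$ is large enough for Lemma~\ref{cover}. For large $n$, we have $M_\ell\leq\omega m_\ell$, so the labels exist.

Level $L$ is a one-time pad. Its labels are trivial, and its pad has $wm_L$ bits. Its mask translates each data register by the corresponding $w$ bits, which is diagonal in the Hadamard basis. Its test is $\pi\leq p$, so (c) holds. In the situation of (a), each $X_i$ is uniform given the past and $B_i$. Hence (a) holds with $\delta_L=\exp(-(p-\eta)^2m_L/2)$.

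Above level 1, all pads are drawn entirely from the pools. The key therefore has $N_1b_1$ bits, a number independent of $n$. For $\ell<L-1$, condition (d) follows from
\[
 \beta T\theta^{\ell+1}+8N_{\ell+1}\leq T\theta^\ell\chi(p),
\]
which holds for all $\ell$ once $T$ is large. For $\ell=L-1$ and large $n$, it follows from $y_{L-1}\geq wm_L\geq(wm_L+9)\ln2$.

The sum in \eqref{loss} is at most $2(1+1/\mu)/N_1$, which is small for large $N_1$. Fix such an $N_1$. In \eqref{fail}, the term of level $L$ is $\exp(O(\ln^3n)-\Omega(n/\ln^2n))$, which tends to zero. By \eqref{delta}, the other terms sum to at most
\[
 \sum_{\ell\geq1}\exp\big(O(\ell^3)-\Omega(T\theta^\ell/\ell^2)\big),
\]
with implied constants independent of $n$ and $T$. This tends to zero as $T\to\infty$. Since $p<\psi/\lambda$, Lemma~\ref{stack} completes the proof.
\end{proof}

Taking $\eta=1/q$ and using $K\bmod k^*$ proves Theorem~\ref{sharp} for $R_0=0$.

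\begin{proof}[Proof of achievability in Theorem~\ref{fixed}]
Cut the source into packets of length $\Delta$, and send any incomplete packet in the clear. Partition $[0,1)$ into intervals, one for each value of a packet, whose lengths are the packet probabilities. For each packet, Alice picks a uniform point in its interval. She writes the point as $(Y+\Theta)/2^w$, with $Y$ an integer and $\Theta\in[0,1)$. Then $Y$ is uniform on $2^w$ values, which we identify with $G$, and is independent of $\Theta$.

The packet equals $f_\Theta(Y)$, where the table $f_\Theta:G\to\Xcal^\Delta$ has finitely many possible values. Alice sends the tables in the clear and encrypts the sequence of $Y$'s. Eve's reconstruction $z^\Delta$ of a packet can use only earlier packets. We may thus assume that she is told the earlier $Y$'s and then announces $z^\Delta$ all at once.

Take $\eta_0$ from Proposition~\ref{lists} with $\psi=2$, and fix $\alpha>0$ with $e^{-\alpha^2}\leq\eta_0$. For $j\geq0$, put $h_j=\alpha2^j\bar d/\sqrt\Delta$ and
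\[
 B^{(j)}=\{y:d^\Delta(f_\Theta(y),z^\Delta)\leq\Dmax-h_j\}.
\]
This list is empty unless $h_j\leq\bar d$, so only finitely many $j$ matter. Every $z$ has $\Ebb[d(X,z)]\geq\Dmax$. Hoeffding's inequality therefore gives, for large $w$,
\[
 2^{-w}|B^{(j)}|\leq e^{-2\alpha^24^j}+|\Xcal|^\Delta2^{-w}\leq e^{-\alpha^24^j}.
\]

Use one stack from Proposition~\ref{lists} for each relevant $j$, all acting on the same data. The total key size is constant, and the expected hit frequency of $B^{(j)}$ is at most $2/(\alpha^24^j)$. For each packet,
\[
 \Dmax-d^\Delta\leq h_0+\sum_jh_{j+1}1\{Y\in B^{(j)}\}.
\]
Averaging gives the theorem with $C=\alpha+8/\alpha$.
\end{proof}

\subsection{Achievability at positive key rates}

It remains to prove achievability in Theorem~\ref{sharp} for $R_0>0$. The new feature is that the near misses of one level count as hits for the next.

Fix $\psi(R_0)<\psi'<\psi<1$. As $\beta\to0$, the quantity
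\begin{equation}\label{rate}
 \beta+\beta\sum_{j\geq0}\big(1-\psi'(1+\beta)^j\big)_+
\end{equation}
tends to
\[
 \int_0^\infty(1-\psi'e^h)_+\,dh=\psi'-1-\ln\psi'<R_0.
\]
Fix $s$ so that \eqref{rate} is below $R_0$. Let $q$ be large, and put
\[
 \lambda=\ln q,\quad p=\frac\psi\lambda,\quad\eps=\frac\beta{\lambda^2},\quad L=\Big\lceil\frac{2\ln\lambda}{\ln(1+\beta)}\Big\rceil .
\]
Note that $s^L=q^{o(1)}$.

All $L$ levels use the same $N$ intervals of length $m$, and fewer than $N$ final positions are ignored. Every cell is a probe cell with one probe at each position. At a given position, let $S_\ell$ be the span of the tuples of levels $1,\dots,\ell$, with $S_0=\{0\}$. For each position, the label of level $\ell$ gives the index of a tuple among those that are linearly independent modulo $S_{\ell-1}$. The number of such tuples does not depend on the lower labels.

The test of level $\ell$ is \eqref{test} for the lists $Z_i+S_{\ell-1}$. These lists depend only on $Z_i$ and on labels that the cell reads, so \eqref{delta} still applies, with $\omega=1$.

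Let $\pi_\ell$ be the frequency of the event $X_i\in Z_i+S_\ell$ in the interval, so that $\pi_0=\pi$. By linear independence, this event is the disjoint union of a hit and a near miss at level $\ell$. The test therefore says that $\pi_\ell\geq(1+\beta)\pi_{\ell-1}-\eps$. If the first $\ell$ tests pass, then
\begin{equation}\label{grow}
 \pi_\ell-\lambda^{-2}\geq(1+\beta)^\ell(\pi-\lambda^{-2}).
\end{equation}
For $\ell=L$, this and $\pi_L\leq1$ give $\pi\leq2\lambda^{-2}\leq p$. So (c) holds.

Suppose that the tests under level $\ell$ pass. By \eqref{grow}, level $\ell$ can pass only if its frequency of near misses is at least $\beta(1+\beta)^{\ell-1}(\pi-\lambda^{-2})$. For a uniform label and $t\neq0$, the vector $tv$ is uniform on $G\setminus S_{\ell-1}$. So near misses are independent, and each has probability at most $2s^L/q$. Apply the Chernoff bound with
\[
 \gamma=\ln\frac q{2s^L\lambda}=(1-o(1))\lambda .
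\]
The passing fraction is at most $e^{-m\chi_\ell(\pi)}$, where
\[
 \chi_\ell(\pi)=\gamma\beta(1+\beta)^{\ell-1}(\pi-\lambda^{-2})-\lambda^{-1}.
\]
For large $q$, we have $\chi_\ell(p)\geq\beta\psi'(1+\beta)^{\ell-1}$ for all $\ell$. Thus (b) holds with $y_\ell=m\chi_\ell(p)$ and with $\mu_\ell>0$ independent of $N$ and $n$.

Take $r_{\ell+1}=\min\{b_{\ell+1},\lfloor y_\ell/\ln2\rfloor-9\}$, so that (d) holds. The remaining pad bits come from $K$. Their rate is at most \eqref{rate} plus $o(1)$ as $n\to\infty$, and so is below $R_0$. Reducing $K$ modulo the required power of two supplies them, with vanishing error in total variation.

Finally, choose $N$ so that the sum in \eqref{loss} is at most $\lambda^{-2}$. As $n\to\infty$, the probability \eqref{fail} vanishes by \eqref{delta}. Hence $p_q\leq\psi/\lambda+\lambda^{-2}$ for large $q$. Letting $\psi$ decrease to $\psi(R_0)$ completes the proof. \hfill$\square$

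\section{Conclusion}

With a classical ciphertext, every mistake of the eavesdropper teaches her part of the key. With a quantum ciphertext, her mistakes can create more key than they reveal. As a result, arbitrarily slow growth of the key space and of the disclosure delay is enough for maximal distortion. Under immediate disclosure of a large uniform alphabet, a key of constant size already limits her to about one symbol in $\ln q$.

Our ciphers use random unitaries and make no attempt to keep the ciphertext short. We have not determined whether the same secrecy is possible with efficient circuits, or at a communication rate near the source entropy.

\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, 1949.
\bibitem{Yamamoto} H. Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, 1997.
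\bibitem{SC12} C. Schieler and P. Cuff, ``Secrecy is cheap if the adversary must reconstruct,'' \emph{ISIT}, 2012, arXiv:1205.3853.
\bibitem{Littlestone} N. Littlestone, ``Learning quickly when irrelevant attributes abound,'' \emph{Mach. Learn.}, vol.~2, 1988.
\bibitem{Cuff} P. Cuff, ``A framework for partial secrecy,'' 2010, arXiv:1008.0602.
\bibitem{SC14} C. Schieler and P. Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014, arXiv:1305.3905.
\bibitem{DHLST} D. DiVincenzo, M. Horodecki, D. Leung, J. Smolin, and B. Terhal, ``Locking classical correlations in quantum states,'' \emph{Phys. Rev. Lett.}, vol.~92, 2004.
\bibitem{FHS} O. Fawzi, P. Hayden, and P. Sen, ``From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking,'' \emph{J. ACM}, vol.~60, 2013, arXiv:1010.3007.
\bibitem{LWL} C. Lupo, M. M. Wilde, and S. Lloyd, ``Robust quantum data locking from phase modulation,'' arXiv:1311.5212.
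\bibitem{BI} A. Broadbent and R. Islam, ``Quantum encryption with certified deletion,'' \emph{TCC}, 2020, arXiv:1910.03551.
\bibitem{DPS} I. Damg{\aa}rd, T. Pedersen, and L. Salvail, ``A quantum cipher with near optimal key-recycling,'' \emph{CRYPTO}, 2005.
\bibitem{LC} H.-K. Lo and H. F. Chau, ``Unconditional security of quantum key distribution over arbitrarily long distances,'' \emph{Science}, vol.~283, 1999.
\bibitem{BF} N. Bouman and S. Fehr, ``Sampling in a quantum population, and applications,'' \emph{CRYPTO}, 2010.
\bibitem{AR} S. Aaronson and G. Rothblum, ``Gentle measurement of quantum states and differential privacy,'' \emph{STOC}, 2019, arXiv:1904.08747.
\bibitem{HW} P. Hausladen and W. Wootters, ``A `pretty good' measurement for distinguishing quantum states,'' \emph{J. Mod. Opt.}, vol.~41, 1994.
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr, and M. Tomamichel, ``On quantum R\'enyi entropies: a new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 2013.
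\bibitem{DG} S. Dasgupta and A. Gupta, ``An elementary proof of a theorem of Johnson and Lindenstrauss,'' \emph{Random Struct. Algorithms}, vol.~22, 2003.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\end{thebibliography}

\end{document}
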